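# Ridesharing with a Profit Constraint: Loss-Making Matches and a Tight Trade-off for Convex Tariffs at High Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ridesharing with profit constraint (RPC) problem asks for an assignment that serves as many passengers as possible while reaching a profit target. The algorithms of Gu and Liang either allow one passenger per vehicle, or exclude loss-making matches and have a ratio that vanishes as the capacity $\lambda$ grows. We give a randomized algorithm, polynomial for fixed $\lambda$ and $\varepsilon$, that accepts any list of matches with profits of either sign and never violates the target. For non-positive targets it is a $\frac{1-\varepsilon}{2\lambda}$-approximation.

The guarantee becomes independent of $\lambda$ if removing passengers keeps a match feasible, does not raise its cost and does not lower the remaining fares. In that case, if some assignment serves $N$ passengers with revenue $\kappa>1$ times its cost, the algorithm breaks even and serves $(1-\varepsilon)\rho N$ passengers. Here $\rho$ is the smaller of $1-1/e$ and the positive root of $\rho=1-e^{-\kappa\rho}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no larger constant holds for all capacities, even on directed road networks with a flat fare and a per-mile cost. More generally, for convex occupancy tariffs and instances in which all seats can be filled, we determine the whole region of ridership and profit that is attainable in polynomial time at every capacity, under the same assumption.

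## 1 Introduction

A mobility-on-demand operator has two goals that pull against each other. Serving more passengers takes vehicles off the road, but some passengers can only be served at a loss, and other trips must pay for them. Gu and Liang [11] formulated this tension as follows (see Section 2 for definitions).

- The operator has a list of feasible matches. A match consists of a driver and at most $\lambda$ passengers, and its profit may be negative. The **RPC** problem is to select disjoint matches that serve the most passengers and have total profit at least $c$.

Listing the matches first is a standard approach in high-capacity ridesharing [1]. Gu and Liang solve RPC exactly for $\lambda=1$. For $\lambda\ge2$, they give a $\frac{2}{3\lambda}$-approximation when loss-making matches are forbidden and $c$ lies in a range set by a greedy solution. They close with two problems: handling negative profits, and maximizing profit subject to a ridership quota. Behind both lies the question of how much ridership an efficient algorithm must give up to reach a given profit.

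Each objective has been studied separately. Profit maximization on arbitrary lists is weighted set packing, whose threshold is about $4/\lambda$ [17]. If feasible groups are closed under subsets, ridership alone can be approximated within $1-1/e$ [9]. Martínez Mori and Samaranayake [15] obtain this fraction in expectation while also bounding the expected cost. For revenue minus cost in facility location, Feige, Immorlica, Mirrokni and Nazerzadeh [6] give tight guarantees that depend on the margins in a reference solution. Related bounds for submodular revenue appear in [8, 12].

The closest work to ours is [6], from which we take the idea of measuring an algorithm against the structure of a reference solution. Their profit bound corresponds to the peak of our curve for linear tariffs.

A profit target adds a difficulty of its own. Multi-objective rounding [4, 10] handles non-negative quantities and tolerates a small relative error in them. Profit can be a tiny difference between a large revenue and a large cost, so such an error may exceed the whole target.

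Our contributions are the following. All algorithms are randomized and polynomial for fixed $\lambda$ and $\varepsilon$.

1. We give an algorithm for RPC with arbitrary lists and profits. Its guarantee is expressed by the value that a match retains when some of its passengers are taken away. It loses nothing on the profit side of this guarantee (Theorem 3.1). It gives a $\frac{1-\varepsilon}{2\lambda}$-approximation for $c\le0$, and a guarantee for the quota problem.

2. Under a monotonicity assumption on feasibility, fares and costs (Assumption 4.1), the guarantee is independent of $\lambda$. Suppose that some assignment has ridership $N$, revenue $V$ and cost $C\le V$. Then for every $t\in[0,1]$ we obtain
$$\text{ridership }\ (1-\varepsilon)(1-e^{-t})N\qquad\text{and profit }\ (1-e^{-t})V-tC .$$

3. We prove that the algorithm is optimal, in the limit of large capacity, for every mixture of convex occupancy tariffs on instances where all seats can be filled, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.2). This includes the curve above. The hard instances are directed road networks in which no driver makes a detour.

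The break-even point of the curve satisfies the equation for the giant component of a random graph, with $\kappa=V/C$ as the average degree. For $\kappa=1.1$, $1.25$ and $1.5$, the best fractions valid at all capacities are about $0.176$, $0.371$ and $0.583$. At $\kappa=1$ no positive fraction is possible.

Section 2 defines the problem and the benchmark. Section 3 presents the algorithm, and Section 4 applies it to pricing schemes. Section 5 proves the matching hardness, and Section 6 concludes.

## 2 Preliminaries

There are $k$ drivers $\eta_1,\dots,\eta_k$ and $l$ passengers. The input lists the *feasible matches* $h=(\eta_i,R_h)$, where $1\le|R_h|\le\lambda$, with their profits $w(h)$. Profits are integers, or rationals with a common denominator. Every driver may also serve the empty group at profit $0$.

An *assignment* $\Pi$ is a set of matches with distinct drivers and disjoint groups. Its ridership is $N(\Pi)=\sum_{h\in\Pi}|R_h|$, and its profit is $w(\Pi)=\sum_{h\in\Pi}w(h)$. For a rational target $c$, the RPC problem is
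$$\mathrm{OPT}(c)=\max\{N(\Pi): w(\Pi)\ge c\}.$$
For $c>0$ and $\lambda\ge2$, even deciding feasibility is NP-hard [11]. A guarantee for positive targets must therefore specify which targets it covers. We do this with the following benchmark.

Think of $\theta\ge0$ as a subsidy per passenger. If driver $\eta_i$ may choose among the passengers of a set $A$, the best subsidized profit is
$$v_i(A,\theta)=\max\{w(\eta_i,S)+\theta|S| : S\subseteq A,\ S\text{ feasible for }\eta_i\text{ or empty}\}.$$
The *retention* of a match $h=(\eta_i,R_h)$ at level $q\in[0,1]$ is
$$\phi_h(q,\theta)=\min \mathbb E\,[v_i(A,\theta)],$$
where the minimum is over all random sets $A\subseteq R_h$ with $\Pr[r\in A]\ge q$ for every $r\in R_h$. This is the convex closure of $v_i$ evaluated on the diagonal. Put
$$\Gamma_h(\theta)=\int_0^1\phi_h(e^{-s},\theta)\,ds .$$
An assignment $\Pi$ **supports** the pair $(K,c)$ if
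$$\sum_{h\in\Pi}\Gamma_h(\theta)\ \ge\ c+\theta K\qquad\text{for all }\theta\ge0. \tag{2.1}$$

Let $\omega_h=v_i(R_h,0)\ge0$ be the largest profit of a submatch of $h$. We write $z^+=\max\{z,0\}$.

**Property 2.1.** *The function $\phi_h(q,\theta)$ is non-decreasing in $q$, and $0\le\phi_h(q,\theta)\le q(\omega_h+\theta\lambda)$. Hence $\Gamma_h(\theta)\le\frac23\omega_h+\theta\lambda$.*

*Proof.* Increasing $q$ shrinks the family of admissible distributions. For the upper bound, let $A=R_h$ with probability $q$ and $A=\emptyset$ otherwise. Finally, $\int_0^1e^{-s}ds<\frac23$. ∎

## 3 The general RPC problem

### 3.1 Algorithm

The algorithm, called **ShareDP**, divides the passengers into disjoint random shares, one for each driver. It then decides by dynamic programming whom each driver serves.

A *fractional assignment* is a vector $x\ge0$ on the matches with total weight at most $1$ at every driver and at every passenger. Let $x_{ir}$ be the weight of the matches containing both $\eta_i$ and passenger $r$. Then $\sum_ix_{ir}\le1$.

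**Procedure Share$(x)$.** Independently, each driver $\eta_i$ does the following.

- Draw one of its matches $h$ with probability $x_h$, or no match with the remaining probability.
- Draw a time $s$ uniformly from $[0,1]$.
- *Claim* each $r\in R_h$ independently with probability $e^{-sx_{ir}}$.

The *share* $A_i$ consists of the passengers whose earliest claim comes from $\eta_i$. The attenuation $e^{-sx_{ir}}$ is the random-order contention resolution rule of Lee and Singla [14].

We use a discrete version of $\Gamma_h$. Let $T=2k\lambda$, choose rationals $q_j\in[e^{-(j+1)/T},e^{-j/T}]$, and put
$$\tilde\Gamma_h(\theta)=\frac1T\sum_{j=1}^T\phi_h(q_j,\theta).$$
By Property 2.1, this sum lies between $\int_{2/T}^1\phi_h(e^{-s},\theta)\,ds$ and $\Gamma_h(\theta)$. Thus
$$\Gamma_h(\theta)-\frac{\omega_h+\theta\lambda}{k\lambda}\ \le\ \tilde\Gamma_h(\theta)\ \le\ \Gamma_h(\theta). \tag{3.1}$$

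Fix a rational $0<\varepsilon\le\frac12$ and define the constants
$$\beta=\frac\varepsilon4,\quad B=9\lambda^4,\quad L=\Big\lceil\frac{3B}{\beta^2}\Big\rceil+6,\quad C_1=\frac{2B\lambda}{\beta^3},\quad K_0=\Big\lceil\frac{2(C_1+\lambda L+2)}{\varepsilon}\Big\rceil .$$

**Algorithm ShareDP.**

1. Record every assignment with at most $(\lambda+3)K_0$ matches and profit at least $c$.

2. Perform Steps 3 and 4 for every assignment $G$ of at most $L$ matches with positive profits, and for every integer $K'\in[-\lambda L-1,\,l]$. Let $\omega$ be the smallest profit in $G$ if $|G|=L$, and let $\omega=0$ otherwise. Call a match $h$ *eligible* if $\omega_h\le\omega$ and it shares no driver or passenger with $G$.

3. Put $c_0=c-w(G)$. Find, if it exists, a fractional assignment $x$ on the eligible matches such that
$$\sum_hx_h\tilde\Gamma_h(\theta)\ \ge\ c_0+\Big(\frac B{\beta^2}+1\Big)\omega+\theta K'\qquad\text{for all }\theta\ge0. \tag{3.2}$$

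4. If $x$ exists, repeat the following $\lceil4(k+2\lambda/\beta)\rceil$ times. Run Share$(x)$. Select a feasible or empty group inside each share so as to maximize ridership subject to profit at least $c_0$. If such a selection exists, record its union with $G$.

5. Output a recorded assignment of largest ridership, or report failure if there is none.

### 3.2 Analysis of ShareDP

**Lemma 3.1.** *For fixed $\lambda$ and $\varepsilon$, ShareDP runs in polynomial time. Every assignment it outputs has profit at least $c$.*

*Proof.* Steps 1 and 2 enumerate polynomially many objects.

The minimum defining $\phi_h(q_j,\theta)$ is attained at a vertex of a rational polytope in dimension at most $2^\lambda$, and this polytope does not depend on $\theta$. So $\phi_h(q_j,\cdot)$ is piecewise linear with a constant number of computable rational breakpoints. It suffices to impose (3.2) at $\theta=0$, at all breakpoints, and on the slope of the last piece. Step 3 is therefore a linear program of polynomial size.

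In Step 4 the shares are disjoint. A dynamic program over the drivers computes the largest profit for every ridership from $0$ to $l$. Only assignments of profit at least $c$ are recorded. ∎

**Lemma 3.2.** *For every fractional assignment $x$ and every $\theta\ge0$,*
$$\mathbb E\sum_iv_i(A_i,\theta)\ \ge\ \sum_hx_h\Gamma_h(\theta).$$

*Proof.* Driver $\eta_j$ claims $r$ before time $s$ with probability
$$\int_0^sx_{jr}e^{-ux_{jr}}\,du=1-e^{-sx_{jr}}.$$
Condition on $\eta_i$ drawing match $h$ and time $s$. Each $r\in R_h$ then belongs to $A_i$ with probability
$$e^{-sx_{ir}}\prod_{j\ne i}e^{-sx_{jr}}\ \ge\ e^{-s}.$$
The conditional expectation of $v_i(A_i,\theta)$ is therefore at least $\phi_h(e^{-s},\theta)$. Average over $s$ and $h$, and sum over the drivers. ∎

A *policy* specifies, for every driver and every possible share, a probability distribution on the feasible or empty groups inside that share. Drivers sample from these distributions independently. Policies are used only in the analysis. Let $g$ and $f$ be the resulting ridership and profit.

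**Lemma 3.3.** *For every policy, $\operatorname{Var}g\le B\,\mathbb Eg$.*

*Proof.* Let $X_j$ contain all random choices of $\eta_j$, including a uniform number used to sample from the policy. These variables are independent. Let $g^{(j)}$ be the ridership after $X_j$ is replaced by an independent copy.

Call a driver *active* if it serves someone in the original outcome $X$. There are at most $g$ active drivers. Let $n_j$ count the active drivers that either equal $\eta_j$ or have their share changed by the replacement. Then $(g-g^{(j)})^+\le\lambda n_j$.

Driver $\eta_j$ claims at most $2\lambda$ passengers in the two outcomes together. Each of them affects the share of at most one other driver, namely its earliest claimant other than $\eta_j$. Hence $n_j\le2\lambda+1$.

Fix $X$ and an active driver $\eta_i$. Replacing $X_j$, for $j\ne i$, can change $A_i$ only in one of two ways.

- The share $A_j$ contains a passenger claimed by $\eta_i$. This holds for at most $\lambda$ indices $j$.
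- The new copy of $\eta_j$ claims a passenger of $A_i$. The expected number of such $j$ is at most $\sum_{r\in A_i}\sum_jx_{jr}\le\lambda$.

Thus $\mathbb E[\sum_jn_j\mid X]\le(2\lambda+1)g$. The Efron–Stein inequality [3, Theorem 3.1] gives
$$\operatorname{Var}g\le\sum_j\mathbb E\big[((g-g^{(j)})^+)^2\big]\le\lambda^2(2\lambda+1)^2\,\mathbb Eg\le B\,\mathbb Eg. \qquad ∎$$

The profit $f$ need not be concentrated, because losses are unbounded. The next lemma uses only the one-sided bound $f\le\omega g$. Outcomes of low ridership are rare, and by this bound they carry little of the expected profit.

**Lemma 3.4.** *Let $x$ be as in Step 3. With probability at least $p_0=\min\{1/k,\ \beta/(2\lambda)\}$, the shares contain a selection with profit at least $c_0$ and ridership at least $(1-2\beta)K'-C_1$.*

*Proof.* The pairs $(\mathbb Eg,\mathbb Ef)$ of all policies form a polytope. The maximum of $\mathbb Ef+\theta\,\mathbb Eg$ on this polytope is $\mathbb E\sum_iv_i(A_i,\theta)$. By Lemma 3.2 and (3.1), this is at least the right side of (3.2). Hence some policy satisfies
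$$\mu:=\mathbb Eg\ge K',\qquad \mathbb Ef\ge c_0+(B/\beta^2+1)\omega .$$
Otherwise a line with a non-negative normal would strictly separate the polytope from this quadrant. After a small perturbation and scaling, the normal would have the form $(\theta,1)$, which is a contradiction. Fix such a policy.

Every selected match has profit at most $\omega$, so $f\le\omega g$ and $f\le\omega k$. Put $\beta'=\beta/\lambda$.

If $\mu\ge C_1$, call an outcome *bad* when $g<(1-\beta)\mu$. If $\mu<C_1$, call no outcome bad. In the first case, Lemma 3.3 and Chebyshev's inequality give $\Pr[\text{bad}]\le B/(\beta^2\mu)$. So in both cases
$$\Pr[\text{bad}]\le\beta'/2,\qquad \mathbb E[f\,\mathbf 1_{\text{bad}}]\le B\omega/\beta^2 .$$
Calling the other outcomes *good*, we obtain
$$\mathbb E[f\,\mathbf 1_{\text{good}}]\ \ge\ c_0+\omega. \tag{3.3}$$

We now trim the selection. If it has $j$ loss-making matches, discard the $\lceil\beta'j\rceil$ with the largest losses. Since $j\le g$, this removes at most $\beta g+\lambda$ passengers. It also removes at least a $\beta'$ fraction of the total loss, so the new profit satisfies
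$$f^*\ge\max\{f,\ (1-\beta')f\}.$$
In a good outcome the remaining ridership is at least $(1-2\beta)K'-C_1$. Indeed, for $\mu\ge C_1$ it is at least $(1-\beta)^2\mu-\lambda$, and for $\mu<C_1$ the claimed bound is negative.

Let $p$ be the probability that the outcome is good and $f^*\ge c_0$. Suppose that $p<p_0$. The event $\mathcal F$ that the outcome is good and $f^*<c_0$ then has probability greater than $1-\beta'$.

- If $c_0\ge0$, then $f<c_0$ on $\mathcal F$.
- If $c_0<0$, then $f<c_0/(1-\beta')$ on $\mathcal F$.

In both cases $\mathbb E[f\,\mathbf 1_{\mathcal F}]<c_0$. Therefore
$$\mathbb E[f\,\mathbf 1_{\text{good}}]<c_0+pk\omega\le c_0+\omega,$$
which contradicts (3.3). ∎

**Lemma 3.5.** *If an assignment $\Pi$ supports $(K,c)$ with $K\ge0$, then (3.2) is feasible for some $G$ and $K'=\lfloor K\rfloor-\lambda L-1$.*

*Proof.* Letting $\theta\to\infty$ in (2.1) shows that $K\le l$, so this $K'$ is tried.

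Among the matches $h\in\Pi$ with $\omega_h>0$, take the $L$ with the largest $\omega_h$, or all of them if there are fewer. Let $G$ consist of their most profitable submatches. Then $w(G)\ge L\omega$, and the remaining matches of $\Pi$ are eligible. Let $x$ be the indicator vector of those remaining matches.

By Property 2.1, the removed matches contribute at most $\frac23w(G)+\theta\lambda L$ to (2.1). By (3.1), discretization costs at most $\omega+\theta$ on the others. Hence
$$\sum_hx_h\tilde\Gamma_h(\theta)\ \ge\ c-\tfrac23w(G)-\omega+\theta(K-\lambda L-1)\ \ge\ c_0+\Big(\frac L3-1\Big)\omega+\theta K'.$$
Finally, $L/3-1\ge B/\beta^2+1$. ∎

**Lemma 3.6.** *Suppose that some assignment $\Pi_0$ with at most $K_0$ matches has profit at least $c$. Then Step 1 records an assignment of ridership at least $\min\{K_0,\mathrm{OPT}(c)\}$.*

*Proof.* Let $\Pi^*$ be optimal. At most $(\lambda+1)K_0$ of its matches meet $\Pi_0$. If $\Pi^*$ has at least $(\lambda+2)K_0$ matches of non-negative profit, add to $\Pi_0$ any $K_0$ of them that are disjoint from it.

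Otherwise, keep all non-negative matches of $\Pi^*$ and $K_0$ of its negative ones, or all negative ones if there are fewer. Either assignment has at most $(\lambda+3)K_0$ matches, meets the target and has the required ridership. ∎

**Theorem 3.1.** *Fix $\lambda$ and $\varepsilon$. ShareDP runs in polynomial time on arbitrary RPC instances and never outputs an assignment of profit below $c$. If some assignment supports $(K,c)$ with $K\ge0$, then with probability at least $2/3$ it outputs an assignment of ridership at least*
$$\min\{(1-\varepsilon)K,\ \mathrm{OPT}(c)\}.$$
*If $K\ge K_0$, this bound can be replaced by $(1-\varepsilon)K$.*

*Proof.* Consider the choice of $G$ and $K'$ from Lemma 3.5. Sampling with polynomially many bits changes the distribution of the shares by less than $p_0/2$ in total variation. By Lemma 3.4, with probability at least $1-e^{-2}$, some repetition of Step 4 records an assignment of ridership at least
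$$(1-\varepsilon/2)K-(C_1+\lambda L+2).$$
For $K\ge K_0$, this is at least $(1-\varepsilon)K$. For $K<K_0$, the recorded assignment either serves $K_0$ passengers or has fewer than $K_0$ matches. In the latter case Lemma 3.6 applies. Lemma 3.1 gives the remaining claims. ∎

Repetition makes the failure probability exponentially small. In the next section, "finds" always means with such probability, and in polynomial time for fixed $\lambda$ and $\varepsilon$.

## 4 Guarantees for pricing schemes

### 4.1 Arbitrary profits

**Corollary 4.1.** *Let $\Pi$ be any assignment, and let $c\le\min\{w(\Pi),\,w(\Pi)/(2\lambda)\}$. ShareDP finds an assignment of profit at least $c$ and ridership at least $\frac{1-\varepsilon}{2\lambda}N(\Pi)$. In particular, it is a $\frac{1-\varepsilon}{2\lambda}$-approximation for RPC whenever $c\le0$.*

*Proof.* If every passenger of $R_h$ is present with probability at least $e^{-s}$, then all are present with probability at least $1-\lambda s$. Hence
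$$\Gamma_h(\theta)\ge(w(h)+\theta|R_h|)^+\int_0^{1/\lambda}(1-\lambda s)\,ds\ge\frac{w(h)+\theta|R_h|}{2\lambda}.$$
So $\Pi$ supports $(N(\Pi)/(2\lambda),c)$, and $\mathrm{OPT}(c)\ge N(\Pi)$. Apply Theorem 3.1. For $c\le0$, an optimal assignment satisfies the hypothesis. ∎

The order $1/\lambda$ is best possible. With zero profits, RPC contains $(\lambda+1)$-dimensional matching, which has no randomized ratio above $(4+o(1))/\lambda$ unless $\mathrm{NP}=\mathrm{RP}$ [17].

The same algorithm applies when ridership is the hard constraint.

**Corollary 4.2.** *Let $K\ge K_0$ be a ridership quota, and let $W=\max_h|w(h)|$. Suppose that some assignment supports $((1+2\varepsilon)K,P)$ for an integer $P\in[-kW,kW]$. Without knowing $P$, one can find an assignment that serves at least $K$ passengers and earns at least $P$.*

*Proof.* For every target $c\le P$, Theorem 3.1 yields at least $(1-\varepsilon)(1+2\varepsilon)K\ge K$ passengers. Perform a binary search over the integer targets in $[-kW,kW]$, moving up whenever the quota is met. It ends with a successful target that is at least $P$. ∎

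### 4.2 Fares and travel costs

**Assumption 4.1.** The profit of a match is $rev(h)-tc(h)$, where $rev(h)$ is a sum of non-negative passenger fares and $tc(h)\ge0$. Removing passengers from a match keeps it feasible, does not increase its cost, and does not decrease the fare of any remaining passenger.

Fares may depend on the driver and on the other passengers. The assumption holds, for example, for upfront fares with a discount that grows with group size, when cost is proportional to the length of a shortest feasible route. It allows matches of negative profit.

**Theorem 4.1.** *Under Assumption 4.1, for every assignment $\Pi$ and all numbers $t_h\in[0,1]$, $\Pi$ supports*
$$\Big(\sum_{h\in\Pi}(1-e^{-t_h})|R_h|,\ \ \sum_{h\in\Pi}\big[(1-e^{-t_h})\,rev(h)-t_h\,tc(h)\big]\Big).$$
*In particular, let $\Pi$ have revenue $V$ and cost $C\le V$. For every $t\in[0,1]$ and every $c\le(1-e^{-t})V-tC$, ShareDP finds an assignment of profit at least $c$ and ridership at least $(1-\varepsilon)(1-e^{-t})N(\Pi)$.*

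*Proof.* Let $p_r$ be the fare of $r$ in $h=(\eta_i,R_h)$. For every $A\subseteq R_h$,
$$v_i(A,\theta)\ge\sum_{r\in A}(p_r+\theta)-tc(h).$$
Therefore $\phi_h(q,\theta)\ge q\,(rev(h)+\theta|R_h|)-tc(h)$. Integrate this bound over $s\le t_h$, and use $\phi_h\ge0$ for $s>t_h$. This gives (2.1).

For the second statement, take $t_h=t$. Since $c\le t(V-C)\le w(\Pi)$, we have $\mathrm{OPT}(c)\ge N(\Pi)$, and Theorem 3.1 applies. ∎

For $\kappa>1$, let $\rho(\kappa)$ be the smaller of $1-1/e$ and the positive root of $\rho=1-e^{-\kappa\rho}$. Put $\rho(1)=0$.

**Corollary 4.3.** *Under Assumption 4.1, suppose that some assignment serves $N$ passengers with revenue at least $\kappa\ge1$ times its cost. For $c=0$, ShareDP finds an assignment of ridership at least $(1-\varepsilon)\rho(\kappa)N$.*

*Proof.* Choose $t\le1$ with $1-e^{-t}=\rho(\kappa)$. The function $\kappa(1-e^{-t})-t$ is concave and is non-negative between its zeros. Hence $(1-e^{-t})V-tC\ge0$, and Theorem 4.1 applies. ∎

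## 5 Optimality of the trade-off

### 5.1 Hard road networks

We start from Feige's hardness of maximum coverage, in the grouped, bounded-size form used in [7, 13].

**Theorem 5.1** ([5]; see [7, 13]). *For every $\gamma>0$ there are constants $\sigma,a,d$ for which the following is NP-hard. The input is a family of $\sigma$-element subsets of a universe of size $m\sigma$. The family is divided into $m$ groups of at most $a$ sets, and each element lies in at most $d$ sets. Distinguish between these cases.*

- *Yes: some choice of one set from each group partitions the universe.*
- *No: for every $j\le m$, any $j$ sets cover at most a fraction $1-(1-1/m)^j+\gamma$ of the universe.*

The sets cannot be used as routes directly, because a driver could change routes wherever two of them meet. We prevent this by taking a random lift [2], which has few short cycles. Its analysis follows the cloning and sampling method of Trevisan [16].

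**Lemma 5.1.** *For every $\delta>0$ there are a capacity $\lambda$ and a randomized polynomial-time reduction from SAT to ridesharing instances on directed road networks with unit arcs, with the following properties.*

1. *Every feasible route of a driver is a shortest path from its origin to its destination and has length $2\lambda+1$. Feasible groups are closed under subsets.*
2. *If the formula is satisfiable, some assignment gives each of the $k$ drivers $\lambda$ passengers.*
3. *If it is not, then with probability $1-o(1)$, in every assignment and for every $j$, any $j$ drivers together serve at most $(1-e^{-j/k}+\delta)k\lambda$ passengers.*

*Proof.* Apply Theorem 5.1 with $\gamma=\delta/3$. We may assume that $m$ is large. Replace each element by $b$ copies, so that the sets have size $\lambda=b\sigma$. Choose the constant $b$ so that
$$\frac{\gamma^2\lambda}{8d}\ge\ln(a+1)+1. \tag{5.1}$$

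*Construction.* Create $m$ drivers for each group and $m$ passengers for each element. There are $k=m^2$ drivers and $n=k\lambda$ passengers.

For every set $S$ and every $u\in S$, choose an independent uniform bijection $\pi_{S,u}$ from the drivers of the group of $S$ to the passengers of $u$. For each such driver $\eta$, call $\{\pi_{S,u}(\eta):u\in S\}$ an *option* of $\eta$. Let $J$ be the bipartite multigraph with one edge between $\eta$ and $r$ for each option of $\eta$ that contains $r$.

If a passenger lies on a cycle of $J$ of length at most $2\lambda$, replace it by a separate new passenger in each option containing it. Afterwards $J$ has no such cycle, and every option still has $\lambda$ passengers.

Give every driver and passenger its own origin $o$ and destination $d$. Add an arc $o_r\to d_r$ for each passenger $r$. For every option $\{r_1,\dots,r_\lambda\}$ of $\eta$, in any order, add the arcs
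$$o_\eta\to o_{r_1},\qquad d_{r_i}\to o_{r_{i+1}}\ \ (1\le i<\lambda),\qquad d_{r_\lambda}\to d_\eta ,$$
and label them with that option. Each driver has capacity $\lambda$ and may travel distance at most $2\lambda+1$. All other time constraints are made slack.

*Property 1.* Consider a simple path from $o_\eta$ to $d_\eta$ of length at most $2\lambda+1$. It traverses the arcs of distinct passengers $r_1,\dots,r_j$, where $j\le\lambda$. Its other arcs have labels $O_0,\dots,O_j$, and both $O_0$ and $O_j$ are options of $\eta$.

The incidences $(O_0,r_1),(O_1,r_1),\dots,(O_{j-1},r_j),(O_j,r_j)$ form a closed walk of length $2j$ in $J$. If $O_{i-1}\ne O_i$ for some $i$, then the two edges at $r_i$ are distinct and each is used once. The walk would then contain a cycle of length at most $2\lambda$, which is impossible.

So the path follows a single option of $\eta$ and has length exactly $2\lambda+1$. In particular, this is the distance from $o_\eta$ to $d_\eta$, and every permitted walk is such a path. The feasible groups of $\eta$ are exactly the non-empty subsets of its options.

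*Property 2.* Let all drivers of a group use the options that arise from its set in the partition. These options are disjoint, because the sets are disjoint and the maps $\pi_{S,u}$ are bijections.

*Property 3.* We first count coverage before the replacement of passengers. Fix $j$ drivers and, for each of them, one set of its group. Let $z_S$ be the fraction of the drivers in the group of $S$ that choose $S$. Then $\sum_Sz_S=tm$, where $t=j/k\le1$.

A passenger of element $u$ is covered with probability $1-\prod_{S\ni u}(1-z_S)$. Thus the expected covered fraction equals the expected fraction of the universe covered by taking each set $S$ independently with probability $z_S$.

Let $\ell$ be the number of sets taken. It has mean $tm$ and variance at most $m$, so $\mathbb E|\ell/m-t|\le m^{-1/2}$. Every set beyond the first $m$ adds at most a fraction $1/m$. The No case therefore bounds the expected covered fraction by $1-e^{-t}+\gamma+o(1)$, uniformly over the choices.

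The bijections have at most $dn$ values in total. Exchanging two values of one bijection changes the coverage by at most $2$. Expose the values one at a time. By Azuma's inequality, the coverage exceeds its mean by $\gamma n$ with probability at most $\exp(-\gamma^2n/(8d))$. There are at most $(a+1)^k$ choices. By (5.1), with probability at least $1-e^{-k}$, every choice covers at most $(1-e^{-t}+2\gamma+o(1))n$ passengers.

It remains to account for the replacements. The degrees of $J$ are bounded by a constant. Exploring $J$ to distance $\lambda$ from a passenger exposes a constant number of edges, and each reaches an earlier vertex with probability $O(1/m)$. So the expected number of replaced passengers is $O(n/m)$. By Markov's inequality, their number is $o(n)$ with probability $1-o(1)$. Each adds at most $d$ to any coverage, and Property 3 follows. ∎

### 5.2 Convex tariffs

A *convex tariff* is a convex Lipschitz function $\tau:[0,1]\to\mathbb R$ with $\tau(0)\le0$ that is rational at rational points. Under this tariff, a non-empty group $S$ earns $\lambda\,\tau(|S|/\lambda)$. For example, $\tau(y)=\kappa y-1$ describes a flat fare and a fixed route cost. Strictly convex tariffs describe increasing returns to occupancy.

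Fix convex tariffs $\tau_1,\dots,\tau_p$, with repetitions allowed. Some may be loss-making at every occupancy. A *fillable instance* has $p$ fleets of equal size, in which every driver has capacity $\lambda$ and fleet $j$ uses $\tau_j$. Its feasible groups are closed under subsets, and some assignment fills all $n$ seats. Define
$$Q=\Big\{(\xi,\zeta):\ \zeta+\theta\xi\le\frac1p\sum_{j=1}^p\int_0^1\big(\tau_j(e^{-s})+\theta e^{-s}\big)^+ds\ \text{ for all }\theta\ge0\Big\}.$$

**Theorem 5.2.** *Let $\xi>0$ and $\zeta$ be rational.*

1. *If $(\xi,\zeta)\in Q$, then for every fixed $\lambda$ and $\varepsilon$, ShareDP finds ridership at least $(1-\varepsilon)\xi n$ and profit at least $\zeta n$ on all sufficiently large fillable instances.*
2. *If $(\xi,\zeta)\notin Q$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for some fixed $\lambda$, no randomized polynomial-time algorithm finds ridership at least $\xi n$ and profit at least $\zeta n$ with probability $2/3$ on all sufficiently large fillable instances. This holds even on directed road networks with no detours.*

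*Proof.* Write $\psi_j(y)=(\tau_j(y)+\theta y)^+$. This function is convex and non-negative, and $\psi_j(0)=0$. Hence it is non-decreasing.

(1) Let $h$ be a full match of a driver $\eta_i$ in fleet $j$. For $A\subseteq R_h$ we have $v_i(A,\theta)\ge\lambda\psi_j(|A|/\lambda)$. Jensen's inequality gives $\phi_h(q,\theta)\ge\lambda\psi_j(q)$. An assignment that fills all seats therefore supports $(\xi n,\zeta n)$, and Theorem 3.1 applies.

(2) Fix $\theta$ for which the inequality defining $Q$ fails, and let $\Delta>0$ be the amount by which it fails. Let $\Lambda>0$ be a common Lipschitz constant of $\psi_1,\dots,\psi_p$. Apply Lemma 5.1 with $\delta<\Delta/\Lambda$, and take one disjoint copy of the resulting network for each fleet. A satisfiable formula gives a fillable instance.

Suppose that the formula is unsatisfiable and Property 3 holds. Consider any assignment, and let $y_1\ge\dots\ge y_k$ be the occupied fractions of the vehicles in fleet $j$. For $u\in[0,1]$,
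$$\frac1k\sum_{i=1}^k(y_i-u)^+=\max_{0\le i\le k}\frac{y_1+\dots+y_i-iu}{k}\le\max_{0\le t\le1}(1-e^{-t}-ut)+\delta=\int_0^1(e^{-s}-u)^+ds+\delta .$$

Since $\psi_j$ is convex and non-decreasing with $\psi_j(0)=0$, we can write $\psi_j(y)=\int(y-u)^+\,d\nu(u)$ for a non-negative measure $\nu$ of total mass at most $\Lambda$. Integrating the last inequality against $\nu$ gives
$$\frac1k\sum_{i=1}^k\psi_j(y_i)\le\int_0^1\psi_j(e^{-s})\,ds+\Lambda\delta .$$

A driver with occupancy $y_i$ contributes at most $\lambda\psi_j(y_i)$ to profit plus $\theta$ times ridership. Averaging over the fleets shows that every assignment $\Pi$ satisfies
$$\frac{w(\Pi)+\theta N(\Pi)}{n}\le\zeta+\theta\xi-\Delta+\Lambda\delta<\zeta+\theta\xi .$$
So no assignment has the requested ridership and profit. Running the supposed algorithm and checking its output would decide SAT with bounded error. ∎

For a single tariff, $Q$ consists of the pairs dominated by the curve
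$$\Big(1-e^{-t},\ \int_0^t\tau(e^{-s})\,ds\Big),\qquad 0\le t\le1 .$$
To see this, note that $\tau(q)/q$ is non-decreasing in $q$. Hence the curve is concave, and the integrand defining $Q$ is positive exactly on an initial interval of $s$. That integral is therefore the support function of the curve in the direction $(\theta,1)$.

**Corollary 5.1.** *Let $\kappa\ge1$ and $\xi>\rho(\kappa)$ be rational, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a capacity $\lambda$ for which the following task has no randomized polynomial-time algorithm. Given that some assignment serves $N$ passengers with revenue $\kappa$ times its cost, find an assignment that breaks even and serves $\xi N$ passengers. This holds under Assumption 4.1, on directed road networks with one flat fare and one per-mile cost.*

*Proof.* In the networks of Lemma 5.1, charge each passenger $\kappa$, and let each unit of distance cost $\lambda/(2\lambda+1)$. This satisfies Assumption 4.1 and gives the tariff $\tau(y)=\kappa y-1$. A full assignment has revenue $\kappa$ times its cost.

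The curve of this tariff is $(1-e^{-t},\ \kappa(1-e^{-t})-t)$. Its largest ridership at non-negative profit is $\rho(\kappa)$. Thus $(\xi,0)\notin Q$, and Theorem 5.2 applies. ∎

## 6 Conclusion

ShareDP handles loss-making matches at every fixed capacity, treats the profit target as a hard constraint, and also applies to ridership quotas. Under Assumption 4.1, its guarantee depends on the margin of the reference assignment and not on vehicle size. For convex tariffs on fillable instances, its trade-off is the best that can hold at all capacities unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain open. The hardness needs a large constant capacity and general directed networks, so better ratios may hold for small vehicles or planar maps. The algorithm covers non-convex tariffs, but we do not prove it optimal for them. For arbitrary lists and non-positive targets, the best ratio lies between about $1/(2\lambda)$ and $4/\lambda$. Finally, the enumeration in Steps 1 and 2 makes the exponent of the running time large, and we have not tested the algorithm on trip data.
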